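\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Continuum Limit and a Precision Law for\\ Restrained Instabilities in the Beltrami Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Lao, Yezzi and Sundaramoorthi observed that gradient descent can exceed its stability limit without diverging, and linked this to round-off effects that extra precision does not remove. We determine what such a \emph{restrained instability} computes in their model problem, the explicit scheme for the Beltrami loss. In one dimension, we take a step at least ten times the limit, zero initialization, a non-constant analytic target whose slope obeys an explicit bound, and independent uniform rounding errors of size $2^{-b}$. The number of bits $b$ lies between a logarithm and a small power of the grid size. We prove that, as the grid is refined, the iterates converge in probability, uniformly in time, to the solution of an explicit non-linear PDE that is \emph{not} the one discretized. Their distance from this limit is at least of order $b^{-1/2}$, and this is sharp up to logarithms. A single suitably chosen error of size $2^{-b}$ makes the scheme converge to yet another PDE. For analytic images in a small-gradient scaling, we also identify the limit in every dimension and for every step above the stability limit.
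\end{abstract}

\section{Introduction}

Classical numerical analysis describes a difference scheme when its step satisfies the Courant--Friedrichs--Lewy (CFL) condition. The scheme then converges to the equation it discretizes, and each extra bit of precision halves the bound on rounding error. Neural networks are routinely trained beyond the corresponding limit \cite{cohen21}, where neither conclusion is available.

Sun, Lao, Yezzi and Sundaramoorthi \cite{sun} proposed to study this regime with the tools of numerical partial differential equations (PDE). Using gradient descent on the Beltrami loss, they showed numerically that a non-linearity can keep an instability bounded, and they called such an instability \emph{restrained}. They attributed to it a finding about deep networks: last-bit perturbations change test accuracy about as much as a new choice of batches, and the effect is about the same in 32-bit and 64-bit arithmetic.

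Two questions remain, even for the Beltrami scheme. What does a restrained scheme compute? How does its output depend on the precision? We answer both under the assumptions of Section~\ref{sec:main}. The number of initially unstable modes is proportional to the number of unknowns, so the problem does not reduce to a bifurcation of a few modes.

Our contributions are as follows. The first three concern one dimension, a step at least ten times the CFL limit, zero initialization and an analytic target with a slope bound. All four use the rounding model and the range of precisions in assumption (A) below.
{\bf 1.} Under random rounding the scheme has a continuum limit, which is a different non-linear diffusion equation. Its steady state does not minimize the loss.
{\bf 2.} Rounding errors of size $2^{-b}$ move the final output away from this limit by $b^{-1/2}$, up to a logarithmic factor. The loss is strongly convex, and the iteration is eventually a contraction. The errors survive because they are recorded in defects of the oscillation, and the defects never move again.
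{\bf 3.} One suitably chosen error of size $2^{-b}$ changes the limit equation, and hence changes the output by an amount independent of $b$.
{\bf 4.} For analytic images in a small-gradient scaling, we find the limit in every dimension and for every step above the CFL limit.

These are theorems about the model problem. We make no claim about deep networks.

\section{Related Work}

The closest work is \cite{sun}, which describes restraint through local linearizations and simulations, without a non-linear convergence theorem. Finite-amplitude instabilities of difference schemes were studied earlier by Newell \cite{newell} and Stuart \cite{stuart}, using bifurcation theory and asymptotic expansions. Aves, Griffiths and Higham \cite{aves} describe spurious oscillations that exist only in finite precision. For dispersive schemes, oscillations are known to produce weak limits that fail to solve the original equation \cite{goodman}. Rounding in stable schemes for the heat equation is analyzed in \cite{croci}. We know of no earlier continuum limit, or precision law, for a parabolic scheme at a fixed ratio above its CFL limit.

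{\bf Edge of Stability (EoS)}: Self-stabilization \cite{damian} and period-two orbits \cite{chen} explain why gradient descent need not diverge at the EoS. Central flow \cite{central}, rod flow and the edge coupling \cite{litman,regis} model the averaged motion, and Berthier \cite{berthier} gives a perturbative derivation of central flow. Our effective flux is what one obtains formally by evaluating the edge coupling on a sawtooth. The work here is to prove that the dynamics selects this sawtooth, up to defects whose number we estimate. Regis and Chewi \cite{regis} observe that round-off sets the time at which oscillations begin. In our setting it also affects the final answer.

{\bf Techniques}: Our Lyapunov function is a smooth analogue of the potential of Long and Narayanan \cite{long} for a chip-firing game. Its decrease is the descent property of the concave--convex procedure \cite{yuille}. The argument for leaving unstable states adapts the coupling of Jin et al.\ \cite{jin}. The idea that interfaces form at the zeros of a linearly amplified random field is standard in phase ordering \cite{ohta}, and was made rigorous for the Allen--Cahn equation in \cite{hairer}. Pinning of interfaces on a lattice is also classical \cite{keener}.

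\section{Background: The Beltrami Scheme and Its Stability Limit}

\subsection{Loss, Discretization and Rounding}

Let $f(p)=\sqrt{1+|p|^2}$. In one dimension, put $\varphi=f'$ and $\psi=\varphi^{-1}$. For a $1$-periodic target $I$ and $\lambda>0$, the Beltrami loss and its gradient descent PDE are
\begin{equation}\label{eq:beltrami}
L(u)=\int_0^1\Big[\frac\lambda2(u-I)^2+f(\partial_xu)\Big]dx,\qquad
\partial_tu=\partial_x\varphi(\partial_xu)+\lambda(I-u).
\end{equation}
The smoothing parameter $\delta$ of \cite{sun} has been scaled to $1$. Up to the quadratic term and a factor $2$, $L$ is the pooled output of one convolutional layer with kernel $u$, a dipole as input, and the smooth ReLU $(p+f(p))/2$.

Take $N$ grid points, $h=1/N$, and the step $\tau=\mu h^2$ with $\mu$ fixed. Write $(Du)_j=u_{j+1}-u_j$, let $D^*$ be its transpose, and put $Q=D^*D$. Functions are identified with their samples at $x=jh$. Gradient descent with rounding is
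\begin{equation}\label{eq:scheme}
u^{n+1}=S(u^n)+2^{-b}\xi^n,\qquad S(u)=u+\tau\lambda(I-u)-\mu hD^*\varphi(Du/h),
\end{equation}
where $|\xi^n_j|\le1$. The slopes are $p^n=Du^n/h$. As $h\to0$, the CFL limit is $\mu=1/2$, so $r=2\mu$ is the ratio of the step to the limit.

By the mean value theorem,
\begin{equation}\label{eq:contract}
S(u)-S(u')=\big(1-\tau\lambda-\mu D^*\Gamma D\big)(u-u'),
\end{equation}
where $\Gamma$ is diagonal and $\Gamma_j$ is the average of $\varphi'$ between the two slopes at $j$. If $2\mu\max_j\Gamma_j\le1-\tau\lambda$, this matrix is non-negative with row sums $1-\tau\lambda$. Thus for $r<1$ and large $N$, rounding changes the iterates by at most $2^{-b}/(\tau\lambda)$.

\subsection{The Flux Carried by a Sawtooth}

To motivate the limit equation, ignore $\lambda$ and try slopes $p_j^n=m+(-1)^{j+n}\alpha$. They solve the scheme when the first equation below holds. The second gives their mean flux:
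\begin{equation}\label{eq:flux}
\alpha=\mu\,[\varphi(m+\alpha)-\varphi(m-\alpha)],\qquad
\Phi_\mu(m)=\tfrac12[\varphi(m+\alpha)+\varphi(m-\alpha)].
\end{equation}
We take the smooth branch $\alpha(m)$ through $\alpha(0)=\sqrt{r^2-1}$. For $r\ge10$, Lemma~\ref{lem:cell} shows that $\Phi_\mu$ and $\Phi_{\mu/2}$ are defined, smooth and odd on a neighborhood of $[-r/12,r/12]$. Their derivatives lie in $(0,1/(3\mu)]$, and
\begin{equation}\label{eq:slopes}
\Phi_\mu'(0)=r^{-3},\qquad \Phi_{\mu/2}'(0)=8r^{-3},\qquad\text{whereas }\varphi'(0)=1.
\end{equation}

\section{PDE Analysis Beyond the CFL Condition}\label{sec:main}

We let $N\to\infty$ through even integers, with $r$, $\lambda$ and the data fixed. Positive constants $c,C$ may depend on these and on the dimension $d$, but not on $N$ or $b$. ``With high probability'' means with probability tending to one. We use two assumptions.

\begin{itemize}
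\item[(A)] The $\xi_j^n$ are independent and uniform on $[-1,1]$, and $4\log_2N\le b\le N^{1/(20d)}$.
\item[(B)] $d=1$, $r\ge10$ and $u^0=0$. The target $I$ is real-analytic and non-constant, with $\|I'\|_\infty\le r/12$.
\end{itemize}

Under (A), rounding would change a stable scheme by only $O(h^2)$. The ratios $10$, $100$ and $1000$ simulated in \cite{sun} all satisfy $r\geq10$.

\subsection{Freezing of the Oscillation}

Call $\omega\in\{\pm1\}^{\mathbb Z_N}$ \emph{admissible} if no three consecutive entries are equal. A \emph{defect} is an index $j$ with $\omega_j=\omega_{j+1}$. The first theorem says that the instability settles into one such pattern permanently (see Appendix~\ref{app:freeze} for the proof).

\begin{thrm}[Freezing]\label{thm:freeze}
Assume (A) and (B). With high probability there is an admissible $\omega$ such that
\[
(-1)^n\omega_j\,p_j^n\ge\mu/2\qquad\text{for all $j$ and all }n\ge N^{5/4}.
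\]
Its number of defects $K$ satisfies $c\,b^{-1/2}\le K/N\le C\,b^{-1/2}\log^4b$.
\end{thrm}

The exponent has a simple origin. Errors need about $b$ iterations to reach size one, and in that time their envelope diffuses over about $\sqrt b$ sites. Defects form where the envelope changes sign.

\subsection{The Continuum Limit and Its Dependence on Precision}

Let $u$ solve
\begin{equation}\label{eq:limit}
\partial_tu=\partial_x\Phi_\mu(\partial_xu)+\lambda(I-u),\qquad u(0)=0,
\end{equation}
and let $u_\infty=\lim_{t\to\infty}u(t)$. The next two theorems are the main results (see Appendix~\ref{app:limit}).

\begin{thrm}[Continuum Limit]\label{thm:limit}
Assume (A) and (B). With high probability,
\[
\sup_{n\ge0}\|u^n-u(n\tau)\|_\infty\le C\,b^{-1/2}\log^4b .
\]
The function $u_\infty$ does not minimize the loss \eqref{eq:beltrami}.
\end{thrm}

\begin{thrm}[Precision Law]\label{thm:lower}
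Assume (A) and (B). With high probability,
\[
\liminf_{n\to\infty}\|u^n-u_\infty\|_\infty\ge c\,b^{-1/2}.
\]
\end{thrm}

In particular, suppose $b$ and $b^2$ are both in the allowed range. Two runs on the same grid at these precisions then end at distance at least $c\,b^{-1/2}$, with high probability.

Theorem~\ref{thm:limit} fails for worst-case errors (see Appendix~\ref{app:worst}).

\begin{thrm}[One Rounding Error Selects Another PDE]\label{thm:worst}
Assume (B), let $4$ divide $N$, and let $b$ be in the range of (A). Take $\xi^0_j=\cos(\pi j/2)$ and $\xi^n=0$ for $n\ge1$. Let $\tilde u$ solve \eqref{eq:limit} with $\Phi_{\mu/2}$ in place of $\Phi_\mu$. Then, for large $N$,
\[
\sup_{n\ge0}\|u^n-\tilde u(n\tau)\|_\infty\le CN^{-1/2},\qquad\text{and}\qquad \tilde u_\infty\ne u_\infty .
\]
\end{thrm}

\subsection{Images in Any Dimension and Steps Near the Limit}

We can remove (B) when differences are measured per pixel, so that a smooth image has gradients of order $h$. On $\mathbb Z_N^d$, let $D$ be the vector of forward differences, and consider
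\begin{equation}\label{eq:pixel}
u^{n+1}=u^n+\tau\lambda(I-u^n)-\mu D^*\nabla f(Du^n)+2^{-b}\xi^n,\qquad u^0=u_0,\quad \tau=\mu h^2 .
\end{equation}
The ratio to the CFL limit is now $r=2d\mu$. This scheme is consistent with the heat equation $\partial_tu=\operatorname{div}\nabla u+\lambda(I-u)$. Appendix~\ref{app:pixel} proves the following.

\begin{thrm}[Limit for Every Step Above the CFL Limit]\label{thm:pixel}
Let $d\ge1$ and $r>1$, let $u_0$ and $I$ be real-analytic on the torus, and assume (A). Put $\mathbf n=(1,\dots,1)/\sqrt d$, and let $u$ solve
\[
\partial_tu=\operatorname{div}(B\nabla u)+\lambda(I-u),\quad u(0)=u_0,\qquad
B=r^{-1}(\mathrm{Id}-\mathbf n\mathbf n^\top)+r^{-3}\,\mathbf n\mathbf n^\top .
\]
For any $0<t_0<t_1<\infty$, the iterates of \eqref{eq:pixel} satisfy, in probability,
\[
\max_{t_0\le n\tau\le t_1}h^d\sum_j\Big|\tfrac12(u_j^n+u_j^{n+1})-u(n\tau,jh)\Big|^2\longrightarrow0 .
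\]
\end{thrm}

\section{Consequences for Restrained Instabilities and the Edge of Stability}

{\bf Does Sensitivity Require Continuing Instability?} In \cite{sun}, restraint is pictured mainly as repeated passage between stable and unstable regimes. Under (A) and (B), this passage ends by time $t=O(N^{-3/4})$. Afterwards $\mu\varphi'(p_j^n)\le1/3$, so \eqref{eq:contract} is a contraction. The error in Theorem~\ref{thm:lower} appears later, as the signal grows through the frozen defects.

{\bf The Limit Satisfies the CFL Condition}: We have $2\mu\Phi_\mu'\le2/3$. Hence the step that is unstable for \eqref{eq:beltrami} is stable for \eqref{eq:limit}.

{\bf Larger Steps Do Not Smooth Faster}: In Theorem~\ref{thm:pixel}, the diffusion per iteration is $\tau B$. Orthogonally to $\mathbf n$ it equals $h^2/(2d)$, its value at the CFL limit. Along $\mathbf n$ it is smaller by the factor $r^2$.

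\section{Conclusion}

In the settings above, a restrained instability has a well-defined continuum limit that differs from the discretized equation. Under (A) and (B), the output depends on precision through a power of the number of bits. This gives a rigorous mechanism by which extra precision can help very little, as \cite{sun} found for deep networks. Whether networks share the mechanism remains open. So do the removal of the logarithms, the treatment of deterministic IEEE rounding, and the non-linear limit for steep initial data or in higher dimensions.

\appendix

\section{Derivation of a Lyapunov Function}

Throughout the appendices $N$ is large and $\|\cdot\|$ is the unnormalized Euclidean norm. For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the maximum norm. Both schemes have the form
\begin{equation}\label{eq:lattice}
w^{n+1}=T(w^n)+\tau\lambda(J-w^n)+\eps\xi^n,\qquad T(w)=w-\mu D^*\nabla f(Dw).
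\end{equation}
For \eqref{eq:scheme}, $(w,J,\eps)=(u,I,2^{-b})/h$. For \eqref{eq:pixel}, $(w,J,\eps)=(u,I,2^{-b})$. In both cases $\eps\le h^3$ and $2^{-b}\le\eps\le2^{-3b/4}$. Put
\[
a=\sqrt{r^2-1},\qquad \Lambda=2r-1,\qquad \rho=b^{-1/2}\log^2b,\qquad \theta=b^{-1/2}\log^4b .
\]
With $\hat k$ the $k$-th unit vector, define $H=\sum_jH_j$ by
\[
H_j(z)=\frac1{4d}\Big[\sum_{k=1}^d(z_j+z_{j+\hat k})^2+\big(f((Dz)_j)-r\big)^2\Big].
\]
Expanding gives $H(z)=\|z\|^2-\mu\sum_jf((Dz)_j)+\text{const}$. Hence
\[
\nabla H(z)=z+T(z),\qquad D\nabla H(z)=R(Dz),\qquad R(p):=2p-\mu DD^*\nabla f(p).
\]
Since $f$ is convex,
\begin{equation}\label{eq:upper}
H(z+e)\le H(z)+\langle\nabla H(z),e\rangle+\|e\|^2 .
\end{equation}
Taking $e=-\nabla H/2$ and using $H\ge0$ gives $\|\nabla H\|^2\le4H$.

\begin{lem}\label{lem:energy}
Write $R_j=R(Dz)_j$ and $\mathcal D(z)=\sum_j\min(|R_j|^2,|R_j|)$. Then $H(Tz)\le H(z)-c\mathcal D(z)$. If $z'=T(z)-\tau\lambda z+D^*\beta+e$ with $\|\beta\|_\infty=o(1)$, then
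\[
H(z')\le(1+C\tau)H(z)-c\mathcal D(z)+C\big(\|\beta\|^2+\tau^{-1}\|e\|^2+\tau^2N^d\big).
\]
\end{lem}

\begin{proof}
Let $y=-Tz$, $p=Dz$ and $q=Dy$. Then $\mu D^*\nabla f(p)=z+y$, so $\mu\langle\nabla f(p),q-p\rangle=\|y\|^2-\|z\|^2$. As $H$ is even,
\[
H(z)-H(Tz)=\mu\sum_j\big[f(q_j)-f(p_j)-\nabla f(p_j)\cdot(q_j-p_j)\big].
\]
Here $p_j-q_j=R_j$ and $|p_j+q_j|\le C$. For large $|p_j|$, the bracket is at least $2|p_j|-C\ge c|R_j|$. For bounded $|p_j|$, it is at least $c|R_j|^2$ by local strong convexity. This proves the first claim.

For the second, use $2z=\nabla H(z)+\mu D^*\nabla f(p)$ to write
\[
z'-Tz=D^*\beta'+e-\tfrac12\tau\lambda\nabla H(z),\qquad \beta'=\beta+O(\tau).
\]
We have $\nabla H(Tz)=T(z)-T(y)$ and $z-y=\nabla H(z)$. Therefore $\|\nabla H(Tz)\|^2\le CH(z)$, and
\[
|(D\nabla H(Tz))_j|\le C\sum_{|i-j|_\infty\le1}|R_i| .
\]
Apply \eqref{eq:upper} at $Tz$. For a small fixed $\delta\ge\|\beta'\|_\infty$, we have $|R_i||\beta_j'|\le\delta\min(|R_i|^2,|R_i|)+|\beta'_j|^2/\delta$. This bounds the pairing with $D^*\beta'$. The remaining terms follow from Young's inequality.
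\end{proof}

Let $\chi_j=(-1)^{j_1+\dots+j_d}$ and $F(Y)=-\chi T(\chi Y)$. On constant vectors $Y=\zeta/(2\sqrt d)$, the map $F$ acts by $\zeta\mapsto g(\zeta)=2r\varphi(\zeta)-\zeta$.

\begin{lem}\label{lem:scalar}
Let $r>1$. For $0<\zeta\le a$ and $k\ge\log_\Lambda(1/\zeta)$, we have $|g^k(\zeta)-a|\le Ce^{-c(k-\log_\Lambda(1/\zeta))}$.
\end{lem}

\begin{proof}
The function $g$ is positive on $(0,\sqrt{4r^2-1})$, and its maximum there is $((2r)^{2/3}-1)^{3/2}<\sqrt{4r^2-1}$. So this interval is invariant. By Lemma~\ref{lem:energy}, $(f(\zeta)-r)^2$ strictly decreases under $g$, except at the fixed points $0,\pm a$. On $(0,a]$ it is smaller than at $0$, so orbits from $(0,a]$ converge to $a$. Since $|g'(a)|=|2r^{-2}-1|<1$, convergence is geometric, uniformly on compact subsets. Finally $g(\zeta)=\Lambda\zeta(1+O(\zeta^2))$, so a small $\zeta$ reaches a fixed compact subset in $\log_\Lambda(1/\zeta)+O(1)$ steps.
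\end{proof}

Under (B), the slopes obey
\begin{equation}\label{eq:p}
p^{n+1}=S_1(p^n)+\eps D\xi^n,\qquad S_1(p)=(1-\tau\lambda)p+\tau\lambda DI/h-\mu Q\varphi(p),
\end{equation}
with $\|DI/h\|_\infty\le\mu/6$. In this case define
\[
z^n=w^n-(1-(1-\tau\lambda)^n)J,\qquad \Delta^n=p^{n+1}+p^n,\qquad n_*=\lfloor N^{5/4}\rfloor .
\]

\begin{lem}\label{lem:budget}
Assume (B), and let the $\xi^n_j\in[-1,1]$ be arbitrary. Then $\|p^n\|_\infty\le6\mu$ and $\Delta^n=R(p^n)+O(\tau)$ for all $n$. For $n'\le n\le n_*$, we have $H(z^n)+\|z^n\|^2\le CN$ and
\begin{equation}\label{eq:budget}
H(z^n)+c\sum_{i=n'}^{n-1}\|\Delta^i\|^2\le H(z^{n'})+CN^{3/4}.
\end{equation}
\end{lem}

\begin{proof}
On $[-6\mu,6\mu]$, the function $(1-\tau\lambda)p-2\mu\varphi(p)$ is largest at $6\mu$. Indeed it is convex for $p\ge0$, is at most $2\mu$ for $p\le0$, and exceeds $2\mu$ at $6\mu$. So $\|p^n\|_\infty\le6\mu$ implies
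\[
p_j^{n+1}\le(1-\tau\lambda)6\mu+\tau\lambda\mu/6+2\eps\le6\mu .
\]
The lower bound is symmetric, and \eqref{eq:p} gives the formula for $\Delta^n$.

For $n\le n_*$ we have $p^n-Dz^n=O(n\tau)=O(N^{-3/4})$. Apply Lemma~\ref{lem:energy} with $\beta=-\mu[\varphi(p^n)-\varphi(Dz^n)]$ and $e=\eps\xi^n$. Since the slopes are bounded,
\[
H(z^{n+1})\le(1+C\tau)H(z^n)-c\|\Delta^n\|^2+CN^{-1/2}.
\]
As $H(0)\le CN$, it follows that $H(z^n)\le CN$, and hence $\|z^n\|^2\le CN$. Summing gives \eqref{eq:budget}.
\end{proof}

\section{Growth of the Rounding Errors}

Let $\bar w^n$ solve \eqref{eq:lattice} with $\xi=0$, and put $\bar n=\lceil N^{1/10}\rceil$. We first check that analytic data do not trigger the instability before rounding does.

\begin{lem}\label{lem:analytic}
For $n<\bar n$, $\bar w^n$ is the sample of a periodic function that is holomorphic on a fixed complex strip and real on real arguments. On that strip, $|\bar w^n-w^0|+|D\bar w^n|\le CN^{-9/10}$.
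\end{lem}

\begin{proof}
Read \eqref{eq:lattice} as a recursion for functions of $x$, with $D$ a difference of step $h$. On a strip of some width $\varrho$, we have $|w^0|\le C$ and $|J|\le C/h$. Let $M_n$ be the supremum of $|\bar w^n|$ on the strip of width $\varrho(1-n/(2\bar n))$. The map $\nabla f$ is holomorphic near $0$ and vanishes there. While $M_n\le C$, two Cauchy estimates, each losing width $\varrho/(4\bar n)$, give
\[
|D\bar w^n|\le Ch\bar nM_n,\qquad |D^*\nabla f(D\bar w^n)|\le Ch^2\bar n^2M_n .
\]
Thus $|\bar w^{n+1}-\bar w^n|\le Ch$ on the next strip. Induction gives $M_n\le M_0+1$ and the claim.
\end{proof}

Put $y^n=w^n-\bar w^n$ and $Y^n=(-1)^n\chi y^n$. Note that $\|Tw\|_\infty\le\|w\|_\infty+r$. For $n<\bar n$, the lemma gives
\begin{align}
Y^{n+1}&=F(Y^n)+O(N^{-9/10}),\label{eq:Ynon}\\
Y^{n+1}&=\Lambda\Pi Y^n+\eps\tilde\xi^n+O\big(\|Y^n\|_\infty^3+h\|Y^n\|_\infty\big).\label{eq:Ylin}
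\end{align}
Here $\tilde\xi^n=(-1)^{n+1}\chi\xi^n$. The matrix $\Pi$ is the random walk that holds with probability $(r-1)/\Lambda$ and moves to each neighbor with probability $\mu/\Lambda$.

Assume (A). Let $n_0\asymp b$ be the first $n$ with $\eps\Lambda^n\ge b^{-d}$, and set
\[
X=\eps\sum_{i<n_0}\Lambda^i\Pi^i\tilde\xi^{\,n_0-1-i},\qquad s^2=\mathbb EX_j^2 .
\]
By induction in \eqref{eq:Ylin}, for $n\le n_0$ the vector $Y^n$ is $O(\eps\Lambda^n)$, and it differs from the linear solution by $O(\eps\Lambda^n((\eps\Lambda^n)^2+nh))$. Hence
\begin{equation}\label{eq:X}
X=O(b^{-d}),\qquad Y^{n_0}=X+O(b^{-3d}).
\end{equation}

The symbol of $\Pi$ has modulus at most $e^{-c|k|^2}$ on $[-\pi,\pi]^d$, and is $1-O(|k|^2)$ near $0$. So for $i\le n_0$, the maximum and the squared norm of the kernel of $\Pi^i$ are of order $(i+1)^{-d/2}$. Its differences have squared norm $O((i+1)^{-d/2-1})$. Therefore $s\asymp b^{-5d/4}$, and $X_{j+\hat k}-X_j$ has variance at most $Cs^2/b$. For any $k=O(\log b)$, Hoeffding's inequality applied to these increments gives
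\begin{equation}\label{eq:smooth}
\mathbb P\Big(\max_{|i-j|_\infty\le k+2}|X_i-X_j|>\rho s\Big)\le Ck^de^{-c\log^2b}\le\rho .
\end{equation}
Each $X_j$ is a sum of independent uniform variables, so it is log-concave. A log-concave density of variance one is bounded by $1$ \cite[Lemma 5.5]{lovasz}. Thus $X_j/s$ has density at most $1$.

\begin{lem}\label{lem:growth}
Assume (A) and (B), and fix an interval $\mathcal J$ of the circle. There are a deterministic $n_1\le Cb$ and an even $\ell\asymp\sqrt b$ such that, with high probability:
\begin{enumerate}
\item[(i)] $H(z^{n_1})\le C\theta N$;
\item[(ii)] $-(-1)^{n_1+j}\sgn(X_j)\,p_j^{n_1}\ge1.9\mu$ for all but $o(N)$ sites;
\item[(iii)] at least $|\mathcal J|N/4$ sites $j$ satisfy $[jh,(j+\ell)h]\subset\mathcal J$ and $X_jX_{j+\ell}<0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k=\lceil C_1\log b\rceil$ and $n_1=n_0+k$. Call $j$ \emph{good} if the event in \eqref{eq:smooth} does not occur and $\eta_j:=\rho s/|X_j|\le\eta$. Here $C_1$ is a large constant and $\eta$ a small one. The density bound gives
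\[
\mathbb P(j\text{ is not good})\le C\rho,\qquad \mathbb E[\eta_j^2;\ j\text{ good}]\le C\rho .
\]

In one dimension, $F(Y)_j=\mu[\varphi(Y_j+Y_{j+1})+\varphi(Y_{j-1}+Y_j)]-Y_j$. A row of its Jacobian has absolute sum $\max\{1,2\mu(\gamma+\gamma')-1\}$, where $\gamma,\gamma'$ are the two values of $\varphi'$. So in the maximum norm $F$ is $\Lambda$-Lipschitz everywhere, and $1$-Lipschitz near the constants $\pm a/2$.

For good $j$, compare $Y^{n_0+i}$ with the orbit of the constant $X_j$, on the window of radius $k+2-i$ about $j$. The initial difference and each error in \eqref{eq:Ynon} are $O(\rho s)$. By Lemma~\ref{lem:scalar}, the constant orbit stays well inside the $1$-Lipschitz region after $k_0$ steps, where $\Lambda^{k_0}\le C/|X_j|\le b^2$. At that time the difference is $O(\eta_j)$. For small $\eta$ both orbits then remain in the region, and the difference grows only by $O(kN^{-9/10})$. For large $C_1$ we obtain
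\[
Y_i^{n_1}=\sgn(X_j)\,a/2+O(\eta_j+1/b),\qquad i=j,\ j+1 .
\]
Since $a\ge1.98\mu$, the inequality in (ii) holds at good sites. Since $z^{n_1}=y^{n_1}+O(N^{-9/10})$, these sites also have $H_j(z^{n_1})\le C(\eta_j^2+b^{-2})$. At every site $Y^{n_1}=O(k)$, so $H_j(z^{n_1})\le Ck^2$.

The resulting bounds on $H_j$ have mean $O(\theta)$ and are independent at distances greater than $Cb$. Their average has variance $O(bk^4/N)=o(\theta^2)$. Chebyshev's inequality gives (i), and Markov's inequality gives (ii).

For (iii), take $\ell\sim C_2\sqrt b$. Let $X_j'$ retain only the noise at distance less than $\ell/2$ from $j$. An $i$-step walk travels at least $\ell/2$ with probability at most $4i/\ell^2$. With the kernel bounds, this gives $\mathbb E|X_j-X_j'|^2\le Cs^2/C_2^2$. By the density bound, $X_j$ and $X_j'$ have the same sign with probability at least $11/12$ when $C_2$ is large. The variables $X_j'$ and $X_{j+\ell}'$ are independent and symmetric, so $\mathbb P(X_jX_{j+\ell}<0)\ge1/3$. Chebyshev's inequality finishes the proof.
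\end{proof}

\section{Period-Two Patterns and the Effective Flux}

In this appendix $d=1$ and $\mu\ge5$. Since $(\mu/2)^3\ge3\mu$,
\begin{equation}\label{eq:third}
\mu\varphi'(p)\le1/3\qquad\text{for }|p|\ge\mu/2 .
\end{equation}
Fix an admissible $\omega$, and define
\[
\nu=\frac{\mu}{1-\tau\lambda/2},\qquad \sigma_0=\frac{\varphi(0.85\mu)-\varphi(0.5\mu)}2,\qquad G_\sigma(v)=\psi(v+\sigma)+\psi(v-\sigma),
\]
\[
(Av)_j=2v_j-\omega_j\omega_{j+1}v_{j+1}-\omega_j\omega_{j-1}v_{j-1}.
\]
The absolute row and column sums of $A$ equal $4$. Consequently,
\begin{equation}\label{eq:inverse}
\gamma_j\ge6\mu\ \text{ for all }j\quad\Longrightarrow\quad(\diag\gamma-\nu A)^{-1}\text{ has norm at most $1/\mu$ on $\ell^1$ and $\ell^\infty$.}
\end{equation}
For a vector of mean fluxes $\sigma\in[-\sigma_0,\sigma_0]^N$, consider the equation
\begin{equation}\label{eq:cell}
G_{\sigma_j}(v_j)=\nu(Av)_j\quad\text{for all }j .
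\end{equation}
Given a solution, put $P^\pm(\sigma)=\psi(\sigma\pm\omega v)$ and $m(\sigma)=\frac12[\psi(v+\sigma)-\psi(v-\sigma)]$, entrywise. Then \eqref{eq:cell} says that
\begin{equation}\label{eq:P}
P^\pm=m\pm\tfrac\nu2Q(\omega v).
\end{equation}

\begin{lem}\label{lem:cell}
The following hold uniformly in $\omega$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:cell} has a unique solution in $[0.9,1]^N$. It satisfies $\mu/2\le\psi(v_j\pm\sigma_j)\le4\nu$.
\item[(ii)] The solution is smooth in $\sigma$, with $\|\dot v\|_\infty\le(1-c)\|\dot\sigma\|_\infty$ along any path. If a common constant is added to all $\sigma_j$, then $P_j^\pm$ and $m_j$ increase at a rate between $c$ and $C$.
\item[(iii)] For the constant vectors $\pm\sigma_0$, we have $m_j(\sigma_0)=-m_j(-\sigma_0)\ge0.175\mu$.
\item[(iv)] For $\mu_*\in\{\mu,\mu/2\}$, the same statements hold for the scalar equation $G_\sigma(v^*)=4\mu_*v^*$. Its mean slope $M(\sigma)$ satisfies $3\mu\le M'\le C$, and $M^{-1}=\Phi_{\mu_*}$.
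\end{enumerate}
\end{lem}

\begin{proof}
(i) Every site has a neighbor of opposite sign, so $1.7\le(Av)_j\le4$ on $[0.9,1]^N$. If $G_\sigma(v)\ge1.7\mu$, then $v+|\sigma|\ge\varphi(0.85\mu)$. Hence $v-|\sigma|\ge\varphi(\mu/2)>0.9$, and $G_\sigma'(v)\ge6\mu$ by \eqref{eq:third}. So $v\mapsto(G_{\sigma_j}^{-1}(\nu(Av)_j))_j$ is a contraction of $[0.9,1]^N$, and its fixed point obeys the stated bounds.

(ii) Smoothness follows from \eqref{eq:inverse} and the implicit function theorem. With $\alpha_j^\pm=\psi'(v_j\pm\sigma_j)\in[3\mu,C]$,
\[
(\alpha_j^++\alpha_j^-)\dot v_j+(\alpha_j^+-\alpha_j^-)\dot\sigma_j=\nu(A\dot v)_j .
\]
Evaluate at a maximum of $|\dot v_j|$, and use $\alpha_j^++\alpha_j^--4\nu\ge|\alpha_j^+-\alpha_j^-|+\mu$. This gives the bound on $\dot v$, and the rest of (ii) follows.

(iii) The solution $v$ is even in $\sigma$. Also $\psi$ is convex on $(0,1)$, and $v_j-\sigma_0\ge\varphi(\mu/2)$. So $2m_j(\sigma_0)\ge0.85\mu-0.5\mu$.

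(iv) The same proofs apply, because $1.8\mu\le4\mu_*v\le4\mu$ on $[0.9,1]$. Since $|(v^*)'|\le1$, we get $M'\ge\min\alpha^\pm\ge3\mu$. Setting $\alpha=2\mu_*v^*$ turns the scalar equation into \eqref{eq:flux} with parameter $\mu_*$. The branch is locally unique by \eqref{eq:third}. At $\sigma=0$ we have $f(\alpha)=2\mu_*$ and $M'=f(\alpha)^3$, which gives \eqref{eq:slopes}.
\end{proof}

Define the boxes
\[
\mathcal B^\pm=\{p:\ P^\pm(-\sigma_0)\le p\le P^\pm(\sigma_0)\}.
\]
By Lemma~\ref{lem:cell}, $\mathcal B^\pm$ contains a maximum-norm ball of radius $c$ about $P^\pm(0)$, and $\pm\omega_jp_j\ge\mu/2$ on $\mathcal B^\pm$. We say that the run is \emph{trapped} at time $n$ if $p^n\in\mathcal B^\pm$ with sign $(-1)^n$.

\begin{lem}\label{lem:trap}
Under (B), a trapped run remains trapped, for all errors $\xi_j^n\in[-1,1]$.
\end{lem}

\begin{proof}
By \eqref{eq:third}, $S_1$ preserves order on each box. For constant $\sigma$, \eqref{eq:P} and the definition of $\nu$ give
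\[
S_1(P^\pm(\sigma))=P^\mp(\sigma)+\tau\lambda\big(DI/h-m(\sigma)\big).
\]
By Lemma~\ref{lem:cell}(iii), $S_1$ therefore maps $\mathcal B^\pm$ into $\mathcal B^\mp$ with margin $\tau\lambda\mu(0.175-1/6)$. This exceeds $2\eps$.
\end{proof}

We compare a pattern with the scalar equation in two cases:
\begin{itemize}
\item[(a)] $\mu_*=\mu$, and $\omega$ has $K$ defects. Put $\vartheta=(K+1)/N$.
\item[(b)] $\mu_*=\mu/2$, and $\omega$ is a translate of $(+,+,-,-,\dots)$. Put $\vartheta=h$.
\end{itemize}

\begin{lem}\label{lem:compare}
In either case, let $\sigma(t)\in[-\sigma_0,\sigma_0]^N$ satisfy $\dot\sigma=O(1)$ and $D\sigma,D\dot\sigma=O(h)$. Then $e_j=m_j(\sigma)-M(\sigma_j)$ satisfies $h\sum_j(|e_j|+|\dot e_j|)\le C\vartheta$.
\end{lem}

\begin{proof}
Put $v_j^*=v^*(\sigma_j)$. Subtracting the two equations gives
\[
(\diag\gamma-\nu A)(v-v^*)=q:=\nu Av^*-4\mu_*v^*,
\]
where $\gamma_j\ge6\mu$ is an average of $G'_{\sigma_j}$, and $\dot\gamma_j=O(1)$. Both $q_j$ and $\dot q_j$ are $O(h)$, except at the $2K$ sites of defects in case (a), where they are $O(1)$. Apply \eqref{eq:inverse} to this identity, and then to its derivative. This bounds $v-v^*$ and $\dot v-\dot v^*$ in $\ell^1$ by $C\vartheta N$. Finally, $e_j$ is $v_j-v_j^*$ times a factor that is bounded together with its time derivative.
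\end{proof}

\section{Derivation of Freezing (Theorem~\ref{thm:freeze})}\label{app:freeze}

Let $W=\lceil C_3b\rceil$, with $C_3$ large, and let $c_0$ be a small constant. Call a time $n<n_*-W$ \emph{quiet} if
\[
\sum_{i=n}^{n+W}\|\Delta^i\|^2\le c_0W^{-3}.
\]
Call it \emph{unstable} if $\mu\varphi'(p_j^n)\ge1.08$ for some $j$.

{\bf Step 1: With high probability, no time is both quiet and unstable.} Condition on the past up to an unstable time $n$, and on all $\xi^i$ with $i>n$. Consider the symmetric matrix
\[
\mathsf J=1-\tau\lambda-\mu D^*\Gamma D,\qquad \Gamma=\diag\varphi'(p^n).
\]
The matrix $\mu\Gamma^{1/2}Q\Gamma^{1/2}$ has a diagonal entry of at least $2.16$, and has the same spectrum as $\mu D^*\Gamma D$. So $\mathsf J$ has a unit eigenvector $\mathbf g$ with eigenvalue $-\Lambda_0$, where $\Lambda_0=\|\mathsf J\|\ge1.16$.

Suppose that two values of $\xi^n$ differ by $t\mathbf g$ and both make $n$ quiet. By Cauchy--Schwarz, both runs satisfy
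\[
\|(-1)^{i-n}p^i-p^n\|_\infty\le\sqrt{2c_0}/W\qquad(n\le i\le n+W).
\]
Since $\varphi'$ is even and Lipschitz, the matrices in \eqref{eq:contract} are then within $1/(4W)$ of $\mathsf J$. Their product over $W$ steps is within $(e^{1/4}-1)\Lambda_0^W$ of $\mathsf J^W$. Hence the two values of $z^{n+W+1}$ differ in norm by at least $\eps|t|\Lambda_0^W/2$. Lemma~\ref{lem:budget} gives
\[
|t|\le C\sqrt N\,2^b\,1.16^{-W}\le N^{-3}.
\]
The projection of $[-1,1]^N$ along $\mathbf g$ has volume at most $2^{N-1}\|\mathbf g\|_1\le2^{N-1}\sqrt N$. By Fubini's theorem, $n$ is quiet with conditional probability at most $N^{-5/2}$. A union bound over $n\le n_*$ completes the step.

{\bf Step 2: The run becomes trapped.} The interval $[n_1,n_*)$ contains at least $cN^{5/4}/W$ disjoint windows of $W+1$ steps. Since $N^{5/4}/W^4\gg N$, \eqref{eq:budget} shows that one of them starts at a quiet time $n_f$. By Step 1, we may assume that $n_f$ is not unstable.

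Write $p=p^{n_f}$, so that $R(p)=o(1)$. Define $p_c>0$ by $f(p_c)^3=\mu/1.08$, and put $s_c=\varphi(p_c)$. Then $|p_j|>p_c$ for all $j$. Since $\mu\ge5$, we have $s_c\ge4/5$ and
\[
\mu(1-s_c)=\frac{1.08\,p_c}{s_c(1+s_c)}\le\frac34p_c .
\]
If three consecutive slopes had the same sign, the middle one would satisfy $|p_j|\le\mu(1-s_c)+o(1)<p_c$. So $\omega=(-1)^{n_f}\sgn p$ is admissible.

With $\hat v=|\varphi(p)|$, the relation $R(p)=o(1)$ reads $G_0(\hat v)=2|p|=\nu A\hat v+o(1)$. Since $(A\hat v)_j\ge1.4$, we get $|p_j|\ge\mu/2$. Now \eqref{eq:inverse} gives $\hat v=v(0)+o(1)$, that is, $p=P^\pm(0)+o(1)$ with sign $(-1)^{n_f}$. The run is trapped, and Lemma~\ref{lem:trap} gives the first assertion of the theorem.

{\bf Step 3: Upper bound on defects.} At a defect, $(Av)_j\le2.1$, so $|p_j|\le1.1\mu$ and $H_j(z^{n_f})\ge c$. Lemma~\ref{lem:growth}(i) and \eqref{eq:budget} give
\begin{equation}\label{eq:few}
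K+\sum_{n=n_1}^{n_f-1}\|\Delta^n\|^2\le C\theta N .
\end{equation}

{\bf Step 4: Lower bound on defects.} We claim that for any vector $p$,
\begin{equation}\label{eq:pin}
|p_j|\in[1.75\mu,1.8\mu]\quad\Longrightarrow\quad\max_{|i-j|\le1}|R(p)_i|>\mu/100 .
\end{equation}
Suppose not, and take $p_j>0$ by symmetry. Write $\varphi_i=\varphi(p_i)$, so that $\varphi_j\ge0.99$. The bound on $R_j$ gives $-(\varphi_{j-1}+\varphi_{j+1})\in[1.49,1.63]$. The smaller of $-\varphi_{j\pm1}$, say $t=-\varphi_{j+1}$, therefore lies in $[0.49,0.815]$. The bound on $R_{j+1}$ gives
\[
2\psi(t)/\mu\ge2t+\varphi_j+\varphi_{j+2}-0.01\ge0.96 .
\]
But $2\psi(0.815)/\mu<0.6$. This proves \eqref{eq:pin}.

Take a site as in Lemma~\ref{lem:growth}(ii) at which $(-1)^np_j^n$ has opposite signs at $n_1$ and $n_f$. After a choice of sign, this sequence either visits $[1.75\mu,1.8\mu]$ or jumps across it. In both cases $|\Delta_i^n|\ge c$ for some $|i-j|\le1$ and $n_1\le n<n_f$. By \eqref{eq:few}, there are $o(N)$ such sites. Thus $\omega_j=-(-1)^j\sgn X_j$ at all but $o(N)$ sites.

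Since $\ell$ is even, $\omega_j\ne\omega_{j+\ell}$ forces a defect in $[j,j+\ell)$. Each defect serves at most $\ell$ values of $j$. By Lemma~\ref{lem:growth}(iii), for each fixed interval $\mathcal J$, with high probability,
\begin{equation}\label{eq:many}
\#\{\text{defects in }\mathcal J\}\ge|\mathcal J|N/(5\ell)\ge c|\mathcal J|Nb^{-1/2}.
\end{equation}
This completes the proof.\qed

\section{Derivation of the Limit and the Precision Law (Theorems~\ref{thm:limit}, \ref{thm:lower})}\label{app:limit}

Let $\Phi=\Phi_{\mu_*}$, extended smoothly to $\mathbb R$ with $c\le\Phi'\le C$. We use the classical theory of uniformly parabolic equations \cite{lsu}. Equation \eqref{eq:limit} with this flux has a unique smooth periodic solution, and a uniform gradient bound gives bounds on all derivatives, uniformly in $t\ge0$. The maximum principle gives $|\partial_xu|\le\|I'\|_\infty\le\mu/6$ and $|\partial_tu|\le Ce^{-\lambda t}$. So the extension plays no role, and $u(t)$ converges to a smooth $u_\infty$ with
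\begin{equation}\label{eq:steady}
(\Phi(u_\infty'))'=\lambda(u_\infty-I).
\end{equation}
As $I$ is non-constant, so is $u_\infty$. Thus $u_\infty'$ takes all values near $0$. If $u_\infty$ solved \eqref{eq:steady} for a second flux, the two fluxes would differ by a constant near $0$. By \eqref{eq:slopes}, the steady states for $\Phi_\mu$ and $\Phi_{\mu/2}$ are therefore distinct, and neither solves the Euler--Lagrange equation of $L$.

\subsection{Upper Bound}

Theorem~\ref{thm:limit} follows from Appendix~\ref{app:freeze} and case (a) of the next lemma.

\begin{lem}\label{lem:homog}
Assume (B). Suppose the run is trapped at some $n_f\le n_*$, in case (a) or (b), with $\vartheta=o(1)$. Then $\sup_n\|u^n-u(n\tau)\|_\infty\le C(\vartheta+N^{-1/2})$.
\end{lem}

\begin{proof}
Set $\sigma_j(t)=\Phi(\partial_xu(t,jh))+\kappa(t)$, with $\kappa(t)$ chosen so that $\sum_jm_j(\sigma(t))=0$. At $\kappa=0$, Lemma~\ref{lem:compare} gives $h\sum_jm_j=O(\vartheta)$, because $\int\partial_xu\,dx=0$. Recall that $\Phi(\mu/6)<\sigma_0$. By Lemma~\ref{lem:cell}(ii), a smooth $\kappa$ exists, with $\kappa=O(\vartheta)$ and $\dot\kappa=O(1)$.

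Differentiate the constraint, and use Lemma~\ref{lem:compare} again:
\[
0=h\sum_j\partial_t\partial_xu(t,jh)+\dot\kappa\,h\sum_jM'(\sigma_j)+O(\vartheta).
\]
The first term is $O(h)$, so $\dot\kappa=O(\vartheta)$. It follows that $q(t)=m(\sigma(t))-Du(t)/h$ has zero sum, and $h\sum_j(|q_j|+|\dot q_j|)\le C\vartheta$. The partial sums $Z_j=h\sum_{0\le i<j}q_i$ are therefore periodic, with $Z,\dot Z=O(\vartheta)$.

Let $v^n$ solve \eqref{eq:cell} for $\sigma(n\tau)$, and define
\[
\hat u^n=u(n\tau)+Z(n\tau)+(-1)^n\tfrac{h\nu}2D^*(\omega v^n).
\]
By \eqref{eq:P}, $D\hat u^n/h=P^\pm(\sigma(n\tau))$ with sign $(-1)^n$. So the flux of $\hat u^n$ is exactly $\sigma(n\tau)+(-1)^n\omega v^n$. With $t=n\tau$,
\begin{align*}
\hat u^{n+1}-S(\hat u^n)={}&\big[u(t+\tau)-u(t)+\mu hD^*\sigma(t)-\tau\lambda(I-u(t))\big]\\
&+\big[Z(t+\tau)-(1-\tau\lambda)Z(t)\big]-(-1)^n\tfrac{h\nu}2D^*\big(\omega(v^{n+1}-v^n)\big).
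\end{align*}
The three terms are $O(\tau h)$, $O(\tau\vartheta)$ and $O(\tau h)$.

For $n\ge n_f$, the slopes of both $u^n$ and $\hat u^n$ satisfy $(-1)^n\omega_jp_j\ge\mu/2$. By \eqref{eq:contract} and \eqref{eq:third},
\[
\|u^{n+1}-\hat u^{n+1}\|_\infty\le(1-\tau\lambda)\|u^n-\hat u^n\|_\infty+C\tau\vartheta .
\]
For $n\le n_f$, both $u^n$ and $u(n\tau)$ are $O(N^{-1/2})$, by Lemma~\ref{lem:budget}. Since $\hat u^n-u(n\tau)=O(\vartheta)$, the claim follows.
\end{proof}

\subsection{Lower Bound}

Take $\mu_*=\mu$ and $\sigma_\infty=\Phi_\mu(u_\infty')$. Choose intervals $\mathcal J_\pm$ on which $\pm\sigma_\infty\ge c$. We work on the event that the run is trapped, \eqref{eq:few} holds, and \eqref{eq:many} holds for both intervals.

The map $S^2$ is a contraction of the non-empty closed set $\{u:Du/h\in\mathcal B^+\}$. Let $u^+$ be its fixed point, and put $u^-=S(u^+)$. By \eqref{eq:contract}, the run eventually stays within $O(h^2)$ of this two-cycle. Let $p^\pm$ be its slopes. Write $\varphi(p^\pm)=\sigma\pm\omega v$ and $\bar u=(u^++u^-)/2$.

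The definition of the boxes gives $|\sigma_j|\le\sigma_0$ and $v_j\in[0.9,1]$. Subtracting the two equations of the cycle gives \eqref{eq:cell} and $u^+-u^-=O(h)$. Hence $D\bar u/h=m(\sigma)$. Adding them gives
\[
\sigma_j-\sigma_{j-1}=h\lambda(\bar u_j-I_j).
\]
It suffices to prove that $E:=\|\bar u-u_\infty\|_\infty+h$ is at least $cb^{-1/2}$. The upper bound shows that $E=o(1)$.

Summing the last display and comparing with \eqref{eq:steady} gives
\[
\sigma_j=\sigma_\infty(jh)+\kappa+O(E)
\]
for a constant $\kappa$. Since $\sum_jm_j=0$, Lemma~\ref{lem:compare} gives $\kappa=o(1)$. Suppose that $\kappa\le0$. Otherwise use $\mathcal J_-$ and reverse the inequalities for the slopes. On $\mathcal J_+$ we then have
\begin{equation}\label{eq:onJ}
\sigma_j\ge c,\qquad M(\sigma_j)\le u_\infty'(jh)+CE .
\end{equation}

Put $e_j=v_j-v^*(\sigma_j)$. Since $(Av)_j\le2v_j+v_{j-1}+v_{j+1}$ and $D\sigma=O(h)$, a positive maximum of $e$ satisfies $6\mu e_j\le4\nu e_j+Ch$. Hence $e_j\le Ch$ everywhere. At a defect, $G_{\sigma_j}(v_j)\le2.1\nu$, while $G_{\sigma_j}(v^*(\sigma_j))\ge3.6\mu$. So $e_j\le-c$ there.

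For $\sigma_j\ge c$, the derivative of $\psi(v+\sigma_j)-\psi(v-\sigma_j)$ in $v$ lies in $[c,C]$ on the relevant range. Thus on $\mathcal J_+$,
\[
m_j\le M(\sigma_j)+Ch-c\,\mathbf 1\{j\text{ is a defect}\}.
\]
Multiply by $h$ and sum over $\mathcal J_+$. The left side is an increment of $\bar u$, which is within $2E$ of the same increment of $u_\infty$. By \eqref{eq:onJ} and \eqref{eq:many},
\[
CE\ge ch\,\#\{\text{defects in }\mathcal J_+\}\ge cb^{-1/2}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Derivation of the Second Limit (Theorem~\ref{thm:worst})}\label{app:worst}

Let $\mathbf e_j=\cos(\pi j/2)$. Then $Q\mathbf e=2\mathbf e$ and $D\mathbf e=(-1,-1,1,1,\dots)$. Hence
\[
T(\zeta\mathbf e)=-(r\varphi(\zeta)-\zeta)\,\mathbf e .
\]
Up to sign, this is the map of Lemma~\ref{lem:scalar} with $r/2$ in place of $r$. Its growth factor $\Lambda_2=r-1$ satisfies $\Lambda<\Lambda_2^2$. We show that this mode saturates before the faster modes can overtake it.

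We have $y^1=\eps\mathbf e$. Linearize \eqref{eq:lattice} along $\bar w^n$. The linear solution is $\eps(-\Lambda_2)^{n-1}\operatorname{Re}(\mathrm i^jV^n(jh))$, where $V^1=1$ and
\begin{align*}
-\Lambda_2V^{n+1}(x)=(1-\tau\lambda)V^n(x)&+\mu\gamma^n(x)\,[\mathrm iV^n(x+h)-V^n(x)]\\
&-\mu\gamma^n(x-h)\,[V^n(x)+\mathrm iV^n(x-h)].
\end{align*}
Here $\gamma^n=\varphi'(D\bar w^n)=1+O(h)$ on the strip of Lemma~\ref{lem:analytic}. On shrinking strips, as in that lemma, Cauchy's estimate gives $|V^{n+1}-V^n|\le Ch\bar n\sup|V^n|$. Hence $V^n=1+O(N^{-4/5})$ for $n<\bar n$.

Let $n_2=O(b)$ be the first time with $\delta:=\eps\Lambda_2^{n_2-1}\ge N^{-1/10}$. The linearized maps have maximum norm at most $\Lambda+o(1)<\Lambda_2^2$. While $y^n=O(\delta)$, the non-linear remainder is $O(\delta\|y^n\|_\infty^2)$. By induction, for $n\le n_2$ the vector $y^n$ differs from the linear solution by $O(\delta(\eps\Lambda_2^n)^2)$. Therefore $y^{n_2}=\pm\delta\mathbf e+O(\delta^3)$.

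Take $k=\lceil\log_{\Lambda_2}(1/\delta)+C_4\rceil$ further steps. Since $T$ is $\Lambda$-Lipschitz, \eqref{eq:Ynon} gives
\[
\|y^{n_2+k}-T^k(\pm\delta\mathbf e)\|_\infty\le C\Lambda^k\delta^3\le C\delta=o(1).
\]
By Lemma~\ref{lem:scalar}, a large constant $C_4$ puts the slopes within any prescribed distance of $\pm\sqrt{\mu^2-1}\,D\mathbf e$. For the patterns $\omega=\pm D\mathbf e$, we have $P^+(0)=\sqrt{\nu^2-1}\,\omega$. So the run is trapped, and case (b) of Lemma~\ref{lem:homog} applies. The steady states differ by the argument after \eqref{eq:steady}.\qed

\section{Derivation of the Limit in Any Dimension (Theorem~\ref{thm:pixel})}\label{app:pixel}

Here put $z^n=u^n-u(n\tau)$. For $n<\bar n$, Lemma~\ref{lem:analytic} gives $z^n=y^n+o(1)$.

{\bf Step 1: The energy becomes small.} Fix a small $\kappa>0$. Let $k=\lceil\log_\Lambda(b^{2\kappa}/s)\rceil$ and $n_1=n_0+k$. Call $j$ good if $b^{-\kappa}\le|X_j|/s\le b^\kappa$ and the event in \eqref{eq:smooth} does not occur. A site fails to be good with probability $O(b^{-\kappa})$.

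For good $j$, compare $Y^{n_0+i}$ with the orbit of the constant $X_j$ on shrinking windows, as in Lemma~\ref{lem:growth}. By \eqref{eq:Ynon} and \eqref{eq:X}, the initial difference and the errors at each step are $O(\rho s)$. In the maximum norm, $F$ is $(\Lambda+Ct^2)$-Lipschitz on the ball of radius $t$, and $C$-Lipschitz globally.

Let $k_0$ be the last index with $\Lambda^{k_0}|X_j|\le c_1$, for a small constant $c_1$. Up to $k_0$, both orbits are $O(\Lambda^i|X_j|)$, and the factors $1+C\Lambda^{2i}X_j^2$ have a bounded product. So at step $k_0$ the constant orbit has size of order $c_1$, and the difference is $O(\rho b^\kappa)$.

The number of remaining steps lies between $\kappa\log_\Lambda b-C$ and $3\kappa\log_\Lambda b+C$. By Lemma~\ref{lem:scalar}, these steps bring the constant orbit within $o(1)$ of $\pm a/(2\sqrt d)$. They multiply the difference by at most $Cb^{C\kappa}$. For small $\kappa$, it follows that $H_j(z^{n_1})=o(1)$ at good sites. At all sites $H_j(z^{n_1})\le Ck^2$. Hence $\mathbb EH(z^{n_1})=o(N^d)$.

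{\bf Step 2: The energy stays small.} Put $q^n=Du(n\tau)=O(h)$. By Taylor's formula,
\[
u((n+1)\tau)=u(n\tau)-\mu D^*Bq^n+\tau\lambda(I-u(n\tau))+O(h^3)
\]
for $n\tau\le t_1$. So Lemma~\ref{lem:energy} applies to $z^n$, with $e=O(h^3)$ and
\[
\beta=-\mu\big[\nabla f(Dz^n+q^n)-\nabla f(Dz^n)-Bq^n\big]=O(h).
\]
We have $B=\nabla^2f(\pm a\mathbf n)$, and $\nabla^2f$ is Lipschitz. Therefore
\[
|\beta_j|\le Ch\big(h+\operatorname{dist}((Dz^n)_j,\{\pm a\mathbf n\})\big).
\]
The $k$-th component of $(Dz)_j$ is $-2z_j+(z_j+z_{j+\hat k})$. So $(Dz)_j$ lies within $C\sqrt{H_j}$ of the line $\mathbb R\mathbf n$. Also $||p|-a|\le C|f(p)-r|$ for all $p$, because $a>0$. The distance above is thus at most $C\sqrt{H_j}$, and $\|\beta\|^2\le Ch^2H(z^n)+Ch^4N^d$. Lemma~\ref{lem:energy} now gives
\[
H(z^{n+1})\le(1+C\tau)H(z^n)+C\tau h^2N^d .
\]
By Gronwall's inequality and Step 1, $\max_{n_1\le n\le t_1/\tau}h^dH(z^n)\to0$ in probability.

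Finally, $z^n+z^{n+1}=(1-\tau\lambda/2)\nabla H(z^n)+O(h)$, and $\|\nabla H\|^2\le4H$. Since $n_1\tau\to0$, the theorem follows.\qed

\end{document}
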